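# A Tighter Upper Bound on the Reliability Function of DMCs Whose Zero-Error Capacity Is Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We tighten Somekh-Baruch's genie-aided upper bound on the reliability function of a discrete memoryless channel (DMC), for every additive decoding metric whose zero-error capacity is zero. The earlier bound uses only the fact that the genie's list is large. We show that a list of positive rate $r$ lowers the pairwise term of that bound, whenever this term is positive, by an amount of order $r^\beta$. Here $\beta$ is any number in $(3/4,1)$, or in $(1/2,1)$ for at most four inputs. For maximum likelihood decoding, it follows that the genie-aided bound, even when optimized over all finite auxiliary receivers, is loose at every rate strictly between zero and the critical rate. At a fixed composition and a positive rate, it is tight exactly when the random-coding and sphere-packing exponents agree. For finite mismatched metrics, the improvement is strict at every positive rate where the genie-aided bound lies below the mismatched sphere-packing bound.

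## I. Introduction

The reliability function of a DMC is the best exponential rate of decay of the error probability at a given code rate. It is known at high rates, where the random-coding and sphere-packing exponents meet [2]. When the zero-error capacity is zero, Shannon, Gallager and Berlekamp [3] also found it at rate zero, and connected the two regimes by the straight-line bound. Blahut [4] proposed a bound of Elias type, later repaired by Bondaschi and Dalai [5].

Somekh-Baruch [1] obtained one bound that is at least as tight as all of these upper bounds, and that also covers mismatched decoding with a balanced metric. An auxiliary output $Z$ defines a list of codewords containing the transmitted one. The bound is the exponent of the event that this list is large, plus a pairwise error exponent inside the list. The second term comes from a zero-rate argument of Plotkin type.

For the Hamming distance, arguments of Plotkin and Elias type were superseded by the linear programming bounds [8]. These underlie the bounds for the binary symmetric channel (BSC) in [9]–[11]. Alrabiah and Guruswami [13] recently rederived and improved the bounds of [8] using classical–quantum channels; see [14] for constant-composition codes.

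We obtain a gain of the linear programming kind inside the genie's list. There are three difficulties.

1. The two codewords must have a nearly symmetric joint type. This is why several low-rate bounds lose a factor for channels that are not pairwise reversible [12].
2. The pairwise term of [1] is a maximum over completely positive matrices. Spectral arguments give only nonnegative positive semidefinite (PSD) matrices, which form a larger set for five or more inputs.
3. The bound is optimized over auxiliary alphabets of arbitrary size, so the gain must be uniform in the auxiliary receiver.

Theorem 1 gives such a gain whenever the zero-error capacity of the metric is zero. Under that assumption, Theorem 2 shows that for maximum likelihood (ML) decoding the optimized bound of [1] is loose at every positive rate below the critical rate. Theorem 3 is a counterpart for finite mismatched metrics. The constant in the gain is small, and we do not claim to improve on the bounds specific to the BSC.

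Section II fixes the setting, and Section III recalls the earlier bounds. Section IV states the results, Section V proves the main theorem, and Section VI concludes. The remaining proofs are in the appendix.

## II. Statement of the Problem

Let $W$ be a DMC with finite alphabets $\mathcal X$ and $\mathcal Y$. Put $k=|\mathcal X|\ge2$, and let $w$ be the smallest positive entry of $W$. Logarithms are natural.

A metric is a map $q:\mathcal X\times\mathcal Y\to\mathbb R\cup\{-\infty\}$ that is finite wherever $W(y|x)>0$. Messages are equiprobable, and codewords may repeat. The decoder maximizes $q(\boldsymbol x,\boldsymbol y)=\sum_iq(x_i,y_i)$ and breaks ties uniformly. For the ML metric $q=\log W$ we omit the superscript $q$ below.

Let $e_n^q(R,P)$ be the largest value of $-\frac1n\log P_e$ over codebooks with at least $e^{nR}$ words, all of type $P$. Here $P_e$ is the average error probability. The reliability function $E^q(R)$ is the limit superior of the same quantity without the constraint on the type. Every codebook has a constant-composition subcode containing at least a fraction $(n+1)^{-k}$ of its words. Hence there are $R_n\to R$ and a convergent sequence of types $P_n$ such that

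$$E^q(R)\le\limsup_n e_n^q(R_n,P_n).\tag{1}$$

Put $\gamma(a,b)=\max_{y:W(y|a)>0}[q(b,y)-q(a,y)]$. Our standing assumption is

$$\gamma(a,b)+\gamma(b,a)\ge0\qquad\text{for all }a,b\in\mathcal X.\tag{2}$$

This says that the zero-error capacity with metric $q$ is zero [1], [6]. Balanced channel-metric pairs satisfy it by definition. For ML decoding it says that every two inputs have a common output.

We use the following standard duality, a consequence of the minimax theorem. Given finitely many weights $Q_j>0$, laws $P_j$ on finite sets, and functions $f_j$ with values in $\mathbb R\cup\{-\infty\}$,

$$\min\Big\{\sum_jQ_jD(V_j\|P_j):\sum_jQ_j\mathbb E_{V_j}f_j\ge0\Big\}=\sup_{s>0}\Big[-\sum_jQ_j\log\mathbb E_{P_j}e^{sf_j}\Big].\tag{3}$$

For arrays $d$ and $Q$, we write $\langle d,Q\rangle$ for the sum of the entrywise products, with $0\cdot\infty=0$.

## III. Previous Bounds and Related Results

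For an input law $P$ and a channel $V$, write $D(V)=D(V\|W|P)$ and $I(V)=I(P\times V)$. The random-coding and sphere-packing exponents are

$$E_r(R,P)=\min_V\big[D(V)+|I(V)-R|_+\big],\qquad E_{sp}(R,P)=\min_{V:I(V)\le R}D(V).$$

The first is achievable under ML decoding with compositions tending to $P$. The second is convex, nonincreasing and lower semicontinuous in $R$ [2, Ch. 10]. Put $E_r(R)=\max_PE_r(R,P)$. The critical rate is the end of the segment of slope $-1$:

$$R_{cr}=\max\{R:E_r(R)=E_r(0)-R\}.$$

We next recall the bound of [1] in its dual form. An *auxiliary triple* $A=(\mathcal Z,W_{Z|XY},P_{Z|X})$ consists of a finite alphabet and two channels. The channel $W\times W_{Z|XY}$ determines $W_{Z|X}$ and $W_{Y|XZ}$. We set $W(y|x,z)=W(y|x)$ when $W(z|x)=0$. With $P_{XZ}=P\times P_{Z|X}$, let

$$I(A)=I(X;Z),\qquad D(A)=D(P_{Z|X}\|W_{Z|X}|P).$$

Let $\mathcal Q(P_{XZ})$ be the set of laws

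$$Q(a,b,z)=\sum_uP(z,u)P(a|z,u)P(b|z,u)$$

whose $(X,Z)$-marginal is $P_{XZ}$. Equivalently, each matrix $Q(\cdot,\cdot,z)$ has row sums $P_{XZ}(\cdot,z)$ and is *completely positive*, meaning that it is a Gram matrix of nonnegative vectors. This cone also governs the generalized Plotkin bound of [15]. Define

$$g_s(a,b,z)=\sum_{y:W(y|a,z)>0}W(y|a,z)e^{s[q(b,y)-q(a,y)]},$$

$$d_s(a,b,z)=-\tfrac12\log\big[g_s(a,b,z)g_s(b,a,z)\big],\qquad \Omega(A)=\sup_{s>0}\ \max_{Q\in\mathcal Q(P_{XZ})}\langle d_s,Q\rangle.\tag{4}$$

Since $d_s(a,a,z)=0$, the inner maximum is nonnegative.

Theorem 1 and Proposition 1 of [1] bound the exponent of a balanced pair by $D(A)+\Omega(A)$ whenever $I(A)<R$. We compare against the most favorable form of that bound,

$$\overline E^q(R,P)=\inf_{A:\,I(A)\le R}\big[D(A)+\Omega(A)\big],\tag{5}$$

where $\mathcal Z$ ranges over all finite alphabets. The choice $Z=Y$ gives $\overline E^q\le E_{sp}$. The *trivial triple*, in which $Z$ is constant, has $I=D=0$, and (2) gives it $\Omega\le\log(1/w)$. Thus (5) is finite.

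Finally, the mismatched sphere-packing bound $E^q_{sp}(R,P)$ of [7] is the infimum of $D(P_{Y|X}\|W|P)$ over finite $\mathcal Z$ and channels $P_{YZ|X}$ satisfying two conditions. The first is $I(X;Z)\le R$. The second is that $\mathbb Eq(\widetilde X,Y)\ge\mathbb Eq(X,Y)$ under $Q(x,\tilde x,z)P(y|x,z)$ for every $Q\in\mathcal Q(P_{XZ})$. It is shown in [1] that $\overline E^q\le E_{sp}^q$.

## IV. Main Results

### A. The Main Theorem

Put $\beta_0=1/2$ if $k\le4$ and $\beta_0=3/4$ otherwise. Fix $\beta\in(\beta_0,1)$.

**Theorem 1.** *There is a constant $c>0$, depending only on $k$, $w$ and $\beta$, with the following property. Let $(W,q)$ satisfy (2), let $R_n\to R\in(0,\log k]$, and let $P_n\to P$. Then every auxiliary triple $A$ with $I(A)<R$ satisfies*

$$\limsup_n e_n^q(R_n,P_n)\le D(A)+\Omega(A)-c\Big[\min\{\Omega(A),1\}^4\big(R-I(A)\big)\Big]^\beta.\tag{6}$$

Let $\widehat E^q(R,P)$ be the infimum of the right-hand side over these triples. By (1), $E^q(R)\le\widehat E^q(R,P)$ for some $P$.

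Deleting the last term of (6) gives the bound of [1]. No exponent $\beta<1/2$ is possible: for the BSC with uniform $P$ and the trivial triple, the expurgated exponent is $\Omega(A)-O(\sqrt R)$.

**Proof Outline.** As in [1], we condition on the joint type of the codeword and the auxiliary output. This leaves a list whose rate is essentially at least $R-I(A)$. We pass to a sub-list that is extremal for a Schatten norm of a Gram matrix, and draw two codewords from a law defined by a fractional power of that matrix.

Operator monotonicity shows that the two words agree more often than independent ones would. A positivity argument selects a symmetric joint type with this property. Extremality keeps the type close to the completely positive cone, even after some mass is moved off its diagonal. The type is therefore suboptimal in (4), by a margin that we estimate.

### B. Comparison with Previous Results

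The *mixture* of triples $A_0,A_1$ with weights $1-\zeta,\zeta$ chooses one of them at random, independently of $(X,Y)$, and includes the choice in $Z$. A special case is used in [1, Theorem 2]. The functions $I$ and $D$ are affine under mixing, and (4) gives

$$(1-\zeta)\Omega(A_0)\le\Omega(\text{mixture})\le(1-\zeta)\Omega(A_0)+\zeta\Omega(A_1).\tag{7}$$

Freeing rate for the list thus has a linear cost, while the gain in (6) has infinite slope.

**Proposition 1.** *Assume (2) and $0<R\le\log k$. Then $\widehat E^q(R,P)\le\overline E^q(R,P)$. If (5) has a minimizing sequence along which $\Omega\ge\omega_0$, where $0<\omega_0\le1$, then*

$$\overline E^q(R,P)-\widehat E^q(R,P)\ge\max_{0\le\zeta\le1/2}\Big[c\big(\zeta R\,\omega_0^4/16\big)^\beta-\zeta\log\frac1w\Big]>0.$$

*Proof.* Mix a triple that is feasible in (5) with the trivial triple, giving the latter weight $\zeta>0$. The mixture has $R-I\ge\zeta R$, and $D+\Omega$ increases by at most $\zeta\log(1/w)$. Letting $\zeta\to0$ proves the first claim. The second follows from the left side of (7) and $\beta<1$. ∎

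**Theorem 2.** *Let $W$ have zero-error capacity zero, let decoding be ML, and let $0<R\le\log k$.*

*(a) If $E_r(R,P)<E_{sp}(R,P)$, then*

$$E_r(R,P)\le\widehat E(R,P)<\overline E(R,P)<E_{sp}(R,P).$$

*Otherwise the four quantities coincide.*

*(b) Whenever $\sup_P\overline E(R,P)>E_r(R)$, and in particular for every $0<R<R_{cr}$,*

$$E(R)<\sup_P\overline E(R,P).$$

Thus, for ML decoding, the new bound is strictly tighter at every positive rate and composition at which the old bound exceeds the random-coding exponent. Elsewhere no improvement is possible. The proof is in Appendix C.

**Theorem 3.** *Let $q$ be finite and satisfy (2), and let $0<R\le\log k$. If $\overline E^q(R,P)<E^q_{sp}(R,P)$, then $\widehat E^q(R,P)<\overline E^q(R,P)$.*

The proof is in Appendix D.

## V. Proof of Theorem 1

The main step is a statement about codes alone. It takes the place of the Ramsey and Plotkin arguments in [1].

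**Lemma 1.** *Let $0<r\le\log k$ and $0<p\le e^{-2}$, and suppose that $\Lambda:=(p/r)\log(1/p)\le1/16$. Put*

$$\theta=\frac{\sqrt p}{4k},\qquad \eta=K_k\big(\Lambda\log(1/\Lambda)\big)^{3/2},$$

*where $K_k$ is a suitable constant depending only on $k$, and $K_k=0$ for $k\le4$.*

*For infinitely many $n$, let $\boldsymbol z\in\mathcal Z^n$, and let $\mathcal L\subseteq\mathcal X^n$ consist of at least $e^{nr}$ words having the same joint type with $\boldsymbol z$. Suppose that these types tend to $P_{XZ}$.*

*Then, along a subsequence, there are distinct $\boldsymbol x,\tilde{\boldsymbol x}\in\mathcal L$ such that the joint type of $(\boldsymbol x,\tilde{\boldsymbol x},\boldsymbol z)$ tends to a law $Q$ with $Q(a,b,z)=Q(b,a,z)$. Moreover, there are $C\in\mathcal Q(P_{XZ})$ and a nonnegative array $\Delta$ of total mass at most $\eta$ such that*

$$Q(a,b,z)+\theta\frac{Q(a,b,z)^2}{P_Z(z)}\le C(a,b,z)+\Delta(a,b,z)\qquad(a\ne b,\ P_Z(z)>0).\tag{8}$$

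Lemma 1 is proved in Appendix A. Neither $\theta$ nor $\eta$ depends on $\mathcal Z$.

Fix $A$, and abbreviate $I(A),D(A),\Omega(A)$ to $I,D,\Omega$. We may assume that $D$ and $\Omega$ are finite. Put $r=(R-I)/2$ and $\omega=\min\{\Omega,1\}$. Let $p$ be as in Lemma 1 and let $0<t\le e^{-2}$. Both will be chosen at the end.

Adapting a device of [1], we generate $(Y,Z)$ from $W_{Z|X}$ and the smoothed channel

$$W^t(y|x,z)=(1-t)W(y|x,z)+tW(y|x).$$

The channel from $X$ to $Y$ is still $W$. Define $d_s^t$ by (4) with $W^t$. The two summands of $W^t$ give, respectively,

$$d_s^t\le d_s+2t,\qquad d_s^t\le M:=\log\frac1{tw}.\tag{9}$$

The second inequality uses $g_s^t(a,b,z)\ge tw\,e^{s\gamma(a,b)}$ and (2).

**Lemma 2.** *Suppose that the joint type of $(\boldsymbol x,\tilde{\boldsymbol x},\boldsymbol z)$ tends to a symmetric law $Q$. For each $n$, one of the two words has the following property. When it is sent and $\boldsymbol Z=\boldsymbol z$, the other word has at least as large a metric with probability at least*

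$$\exp\Big\{-n\sup_{s>0}\langle d_s^t,Q\rangle-o(n)\Big\}.$$

Lemma 2 is proved in Appendix B. The next lemma uses the weight-shifting argument of Motzkin and Straus [16].

**Lemma 3.** *Let $d$ be finite and symmetric in $(a,b)$, with $d(a,a,z)=0$. Put $d^+=\max\{d,0\}$. Then $\langle d,\cdot\rangle$ and $\langle d^+,\cdot\rangle$ have the same maximum over $\mathcal Q(P_{XZ})$.*

*Proof.* Suppose that a component $\pi=P(\cdot|z,u)$ charges two symbols $a\ne b$ with $d(a,b,z)\le0$. The quadratic form of $d^+(\cdot,\cdot,z)$ is affine along the direction $e_a-e_b$. So $\pi$ can be split into two laws of smaller support without changing its mean or the average value of the form. After finitely many splits, $d=d^+$ on the support of every component. ∎

**The exponent of the pair.** Let $Q,C,\Delta$ be as in Lemma 1. Fix $s>0$, and put $d=(d_s^t)^+$ and $v=\langle d,Q\rangle$. Lemma 3 and (9) give $\langle d,C\rangle\le\Omega+2t$. By the Cauchy–Schwarz inequality,

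$$v^2\le k^2M\sum_{a,b,z}\frac{Q(a,b,z)^2}{P_Z(z)}d(a,b,z).$$

Multiplying (8) by $d$ and summing, we obtain

$$v+\frac{\theta v^2}{k^2M}\le\Omega+2t+\eta M.$$

Put $g=\theta\omega^2/(4k^2M)$, so that $g\le\omega/2$. If $v\ge\omega/2$, the second term on the left is at least $g$. If $v<\omega/2$, then $v\le\Omega-g$ directly. Since $s$ was arbitrary,

$$\sup_{s>0}\langle d_s^t,Q\rangle\le\Omega':=\Omega-g+2t+\eta M.\tag{10}$$

**The genie's list.** This step follows [1]. Take codebooks of type $P_n$ with at least $e^{nR_n}$ words. Choose joint types $P_{XZ}^{(n)}\to P_{XZ}$ that have marginal $P_n$ and vanish where $W(z|x)=0$. The event $\mathcal E$ that $(\boldsymbol X,\boldsymbol Z)$ has this type has probability $e^{-nD-o(n)}$.

The list of $\boldsymbol z$ is the set of messages whose codewords have joint type $P_{XZ}^{(n)}$ with $\boldsymbol z$. Given $\mathcal E$, the message and $\boldsymbol Z$ are uniform over all pairs in which the message belongs to the list. There are at least $e^{n(R+H(Z|X))-o(n)}$ such pairs. At most $2e^{n(r+H(Z))+o(n)}$ of them have a list shorter than $2e^{nr}$. Since $r<R-I$, the list has at least $2e^{nr}$ members with conditional probability tending to one.

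Fix $\epsilon>0$. Call a member of a list *reliable* if its error probability given $\boldsymbol Z=\boldsymbol z$ is below $e^{-n(\Omega'+\epsilon)}$. If another message has at least as large a metric, the decoder errs with probability at least $1/2$. In particular, reliable members have distinct codewords for large $n$.

Suppose that for infinitely many $n$ some list has at least $e^{nr}$ reliable members. Apply Lemma 1 to their codewords. By Lemma 2 and (10), one of them has error probability at least $e^{-n\Omega'-o(n)}$, a contradiction. So, for large $n$, at least half the members of every long list are unreliable. Letting $\epsilon\to0$ gives

$$\limsup_n e_n^q(R_n,P_n)\le D+\Omega-g+2t+\eta M.\tag{11}$$

**The parameters.** If $\Omega=0$, take $t=p\to0$. Then $\eta M\to0$ and (6) follows. Otherwise put

$$u=\omega^4r,\qquad \delta=\delta_0u^{\beta-\beta_0},\qquad p=\begin{cases}\delta r,&k\le4,\\ \delta\omega^2r^{3/2},&k\ge5,\end{cases}\qquad t=p\omega^2,$$

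where $\delta_0\le1$ is a small constant. Since $u\le\log k$, the number $\delta$ is uniformly small when $\delta_0$ is small. Implied constants in the rest of this proof depend only on $k,w,\beta$.

Let $\ell=\log(1/\delta)$. Then $\log(1/u)\le\ell/(\beta-\beta_0)$, so $\log(1/p)$, $\log(1/\Lambda)$ and $M$ are $O(\ell)$. Substitution gives

$$g=\frac{\sqrt\delta\,u^{\beta_0}}{16k^3M},\qquad \Lambda=O(\delta\ell),\qquad \frac tg=O(\sqrt\delta\,\ell),\qquad \frac{\eta M}g=O(\delta\ell^5).$$

For a small enough $\delta_0=\delta_0(k,w,\beta)$, the requirements on $p$ and $t$ therefore hold, and $2t+\eta M\le g/2$. As $\sqrt\delta\,\ell\le1$, the number $g/2$ is at least a constant multiple of $\delta u^{\beta_0}=\delta_0u^\beta$. Now (11) gives (6). ∎

## VI. Concluding Remarks

The list in the genie-aided method is a code of positive rate, and treating it as one yields a tighter bound. For ML decoding over a channel whose zero-error capacity is zero, this shows that the optimized bound of [1] is loose at every positive rate below the critical rate.

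We have not optimized $c$ or the power of $\Omega$ in (6). For five or more inputs, we do not know whether (6) holds for every $\beta>1/2$. The loss arises only in the treatment of rare symbols in Step 6 of Appendix A. The correction vanishes when $\Omega=0$, so we claim no new bound on the mismatch capacity.

## Appendix

### A. Proof of Lemma 1

We use three facts from matrix analysis [17]. Entrywise products of PSD matrices are PSD. For $0\le\kappa\le1$, the map $S\mapsto S^\kappa$ preserves the PSD order and $S\mapsto S^{-\kappa}$ reverses it. The Schatten norms $\|\cdot\|_\alpha$ satisfy Hölder's inequality.

Put

$$\tau=\frac1{\log(1/p)}\le\frac12,\qquad \alpha=1+\tau,\qquad \lambda=\frac{4p}r=4\Lambda\tau\le\frac\tau4.$$

**Step 1: Extremal sub-lists.** The $k\times k$ matrix $G_1=(1-p)\mathbf 1\mathbf 1^T+p\,\mathrm{Id}$ satisfies $p\,\mathrm{Id}\preceq G_1\preceq k\,\mathrm{Id}$. For $\mathcal A\subseteq\mathcal L$, let $G_{\mathcal A}$ be the positive definite matrix with entries $\prod_iG_1(x_i,x_i')$, where $\boldsymbol x,\boldsymbol x'\in\mathcal A$. Define

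$$N(\mathcal A)=\|G_{\mathcal A}\|_\alpha,\qquad \Psi(\mathcal A)=N(\mathcal A)/|\mathcal A|^{1-\lambda}.$$

The average row sum and the trace give $(1-p)^n|\mathcal A|\le N(\mathcal A)\le|\mathcal A|$. Hence

$$\Psi(\mathcal L)\ge e^{2pn},\qquad\Psi(\mathcal A)\le|\mathcal A|^\lambda.\tag{12}$$

For $\mathcal A\subseteq\mathcal C\subseteq\mathcal L$, put $S_{\mathcal A}=G_{\mathcal C}^{1/2}\Pi_{\mathcal A}G_{\mathcal C}^{1/2}$, where $\Pi_{\mathcal A}$ is the coordinate projection. This matrix has the same nonzero eigenvalues as $G_{\mathcal A}$ and is additive over disjoint sets. So $N$ is subadditive.

Call $\mathcal C$ *extremal* if none of its nonempty subsets has larger $\Psi$. Every nonempty set has an extremal subset whose $\Psi$ is at least as large. (This selection resembles the passage to a spread family in [18].) If $\mathcal C$ is extremal and $\nu$ is uniform on $\mathcal C$, then

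$$(1-\lambda)\nu(\mathcal A)\le\frac{N(\mathcal A)}{N(\mathcal C)}\le\nu(\mathcal A)^{1-\lambda}\qquad(\mathcal A\subseteq\mathcal C).\tag{13}$$

The upper bound is the definition of extremality. For the lower bound, apply the upper bound to $\mathcal C\setminus\mathcal A$, and use subadditivity and $(1-x)^{1-\lambda}\le1-(1-\lambda)x$. In particular, $\Psi(\mathcal A)\ge\frac12\nu(\mathcal A)\Psi(\mathcal C)$.

**Step 2: A partition of the coordinates.** We use an energy increment argument, as in regularity lemmas [19]. We maintain a sub-list and a partition of the coordinates into cells. On each cell $c$, the sequence $\boldsymbol z$ is constant and all words of the sub-list have the same composition $\pi_c$. Put $w_c=|c|/n$. For a pair of words, let $Q_c$ be their joint type on $c$. Initially the sub-list is $\mathcal L$ and the cells are the level sets of $\boldsymbol z$.

Put $\xi=\Lambda^3$. Call a cell *large* if $w_c$ is at least $\xi$ divided by the current number of cells. The other cells have total weight at most $\xi$.

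In each round, pass to an extremal subset $\mathcal C$ without decreasing $\Psi$. Stop if

$$(\nu\times\nu)\big\{\|Q_c-\pi_c\pi_c^T\|_{\ell_1}>\xi\big\}\le1/n\quad\text{for every large cell }c,\tag{14}$$

where the norm is entrywise.

Otherwise take a large cell $c$ that violates (14). By averaging and counting types, there are a word $\boldsymbol x$ and a set $\mathcal A\subseteq\mathcal C$, with $\nu(\mathcal A)\ge(n+1)^{-k^2-1}$, whose members all have the same violating joint type $Q_c$ with $\boldsymbol x$. Replace the sub-list by $\mathcal A$, and split $c$ according to the symbols of $\boldsymbol x$. The new compositions are $Q_c(\cdot|a)$. The energy $\sum_cw_c\|\pi_c\|_2^2$ increases by

$$w_c\sum_a\pi_c(a)\|Q_c(\cdot|a)-\pi_c\|_2^2\ge w_c\xi^2/k.$$

In round $j$ there are at most $|\mathcal Z|+jk$ cells, so the increase is at least $\xi^3/(k(|\mathcal Z|+jk))$. The energy is at most one and the harmonic series diverges. Hence the number of rounds is bounded independently of $n$, and $\Psi$ loses only a polynomial factor. We end with an extremal $\mathcal C$ satisfying (14), and $|\mathcal C|\to\infty$ by (12).

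**Step 3: A law on pairs.** Put $G=G_{\mathcal C}$ and $T=G^{\alpha/2}$. Define a probability law on $\mathcal C^2$ by

$$\mu(\boldsymbol x,\boldsymbol x')=T(\boldsymbol x,\boldsymbol x')^2/N(\mathcal C)^\alpha.$$

For $\alpha=1$, this would be the joint law of a codeword and its estimate under the pretty good measurement of a pure-state channel, as used in [13], [14]. Taking $\alpha>1$ lets us exploit (13).

For $\mathcal A,\mathcal B\subseteq\mathcal C$, put $Y_{\mathcal B}=G^{(\tau-1)/2}S_{\mathcal B}G^{(\tau-1)/2}$. Then

$$N(\mathcal C)^\alpha\mu(\mathcal A\times\mathcal B)=\operatorname{Tr}(\Pi_{\mathcal A}T\Pi_{\mathcal B}T)=\operatorname{Tr}(S_{\mathcal A}Y_{\mathcal B})\le N(\mathcal A)\|Y_{\mathcal B}\|_{\alpha/\tau}.$$

The matrix $Y_{\mathcal B}$ has the same spectrum as $S_{\mathcal B}^{1/2}G^{\tau-1}S_{\mathcal B}^{1/2}$. The latter is at most $S_{\mathcal B}^\tau$, since $G\succeq S_{\mathcal B}$; to see this, add $\epsilon\,\mathrm{Id}$ to both matrices and let $\epsilon\to0$. Thus $\|Y_{\mathcal B}\|_{\alpha/\tau}\le N(\mathcal B)^\tau$, and (13) gives

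$$\mu(\mathcal A\times\mathcal B)\le\nu(\mathcal A)^{1-\lambda}\nu(\mathcal B)^{\tau(1-\lambda)}.\tag{15}$$

Applied to singletons, this yields $\mu\{\boldsymbol x=\boldsymbol x'\}\le|\mathcal C|^{1-\alpha(1-\lambda)}\to0$.

Next fix a coordinate $i$ and signs $\sigma:\mathcal X\to\{\pm1\}$, and let $J=\operatorname{diag}(\sigma(x_i))_{\boldsymbol x\in\mathcal C}$. The matrix with entries $\sigma(a)\sigma(b)G_1(a,b)$ dominates $p\,\mathrm{Id}\succeq(p/k)G_1$. Multiplying entrywise by the factors of the other coordinates gives $JGJ\succeq(p/k)G$. Therefore

$$JTJ=(JGJ)^{\alpha/2}\succeq(p/k)^{\alpha/2}T\succeq2\theta T,$$

where we used $p^{\tau/2}=e^{-1/2}$. Given $f\in\mathbb R^{\mathcal X}$, take $\sigma$ to be its signs and conjugate by $\operatorname{diag}(|f(x_i)|)$. Averaging over $i\in c$ shows that the kernel

$$\big(f^TQ_cf-2\theta|f|^TQ_c|f|\big)\,T(\boldsymbol x,\boldsymbol x')\quad\text{is PSD on }\mathcal C.\tag{16}$$

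**Step 4: A symmetric limit type.** Pass to a subsequence along which the number of cells, their $z$-labels, and the set of large cells are fixed. Arrange also that $w_c$ and $\pi_c$ converge, and that the law of $\mathbf Q=(Q_c)_c$ under $\mu$ converges weakly to a law $\mu^*$. We keep the names $w_c,\pi_c$ for the limits. Every point of the compact support $\mathcal S$ of $\mu^*$ is a limit of types of pairs of distinct words.

If $H=(H_c)_c$ is a tuple of Hermitian PSD matrices, then

$$\langle H,\mathbf Q\rangle=\sum_c\frac1{|c|}\sum_{i\in c}H_c(x_i,x_i')$$

is a PSD kernel in $(\boldsymbol x,\boldsymbol x')$. Let $\Phi$ be any finite product of such functions. The sum of the entries of a PSD matrix is nonnegative. So the definition of $\mu$ and (16) give, in the limit,

$$\mathbb E_{\mu^*}\Phi\ge0,\qquad \mathbb E_{\mu^*}\big[\Phi\cdot(f^TQ_cf-2\theta|f|^TQ_c|f|)\big]\ge0.\tag{17}$$

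On real symmetric tuples, the function $H\mapsto\max_{\mathcal S}\langle H,\mathbf Q\rangle$ is convex and hence differentiable almost everywhere. Choose a point of differentiability at which each $H_c$ is positive definite and has positive entries. Then $h=\langle H,\mathbf Q\rangle$ is positive on $\mathcal S$, and all its maximizers have the same symmetric part.

We show, by an argument of Perron–Frobenius type, that these maximizers are symmetric. Let $B$ be a real antisymmetric tuple small enough that $H\pm\mathrm iB\succeq0$, and put $\psi=\langle H+\mathrm iB,\mathbf Q\rangle$. Expand $h^{2j}=4^{-j}(\psi+\bar\psi)^{2j}$. By (17), each term has nonnegative mean. Keeping only the middle term gives

$$\mathbb E_{\mu^*}h^{2j}\ge\frac1{2j+1}\mathbb E_{\mu^*}|\psi|^{2j}.$$

Letting $j\to\infty$, we get $\max_{\mathcal S}h\ge\max_{\mathcal S}|\psi|$. Since $|\psi|^2=h^2+\langle B,\mathbf Q\rangle^2$, every maximizer of $h$ has $\langle B,\mathbf Q\rangle=0$ for all small $B$. So the maximizer $\mathbf Q^*$ is symmetric and unique.

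The laws proportional to $h^j\,d\mu^*$ converge to the point mass at $\mathbf Q^*$. Taking $\Phi=h^j$ in (17) gives

$$f^TQ_c^*f\ge2\theta|f|^TQ_c^*|f|\ge2\theta\sum_af(a)^2Q_c^*(a,a).$$

In particular $Q_c^*$ is PSD. Its row sums are $\pi_c$, so the Cauchy–Schwarz inequality gives $Q_c^*(a,a)\ge\pi_c(a)^2$. Hence

$$Q_c^*\succeq2\theta\operatorname{diag}\big(\pi_c(a)^2\big)_a\quad\text{for every cell }c.\tag{18}$$

**Step 5: Near-independence on large cells.** Fix a large cell. Write $\pi=\pi_c$ and $Q^*=Q_c^*$, and fix a symbol $a$ with $\pi_a\ge\Lambda^2$. Let

$$\operatorname{hel}(V,V')=\sum_b\big(\sqrt{V(b)}-\sqrt{V'(b)}\big)^2.$$

This is a squared metric, it is at most both $D(V\|V')$ and $\|V-V'\|_{\ell_1}$, and $\|V-V'\|_{\ell_1}\le2\sqrt{\operatorname{hel}(V,V')}$. We claim that

$$\operatorname{hel}(Q^*(\cdot|a),\pi)\le\iota:=34\Lambda\log(1/\Lambda).\tag{19}$$

Choose $m$-types $V_m\to Q^*(\cdot|a)$ supported within the support of their limit. Draw $m$ independent uniform coordinates from the cell. Let $\mathcal A$ be the set of words of $\mathcal C$ that equal $a$ at all these coordinates. Let $\mathcal B$ be the set of words whose symbols there have type $V_m$. A pair with cell type $Q'$ lies in $\mathcal A\times\mathcal B$ with probability

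$$\phi_m(Q')=\binom m{mV_m}\prod_bQ'(a,b)^{mV_m(b)}.$$

By (15),

$$\mu(\mathcal A\times\mathcal B)\le[\nu(\mathcal A)\nu(\mathcal B)]^{\tau/2}\nu(\mathcal A)^{1-\lambda-\tau/2}.$$

Average over the coordinates, apply Hölder's inequality, and let $n\to\infty$ with $m$ fixed. The mean of $\nu(\mathcal A)$ tends to $\pi_a^m$. Using (14), we obtain

$$\mathbb E_{\mu^*}\phi_m(Q_c)\le\Big[\max_{Q'\in\mathcal U}\phi_m(Q')\Big]^{\tau/2}\pi_a^{m(1-\lambda-\tau/2)},\tag{20}$$

where $\mathcal U$ is the set of laws with both marginals $\pi$ and $\|Q'-\pi\pi^T\|_{\ell_1}\le\xi$.

For $Q'$ with marginal $\pi$, the method of types gives

$$(m+1)^{-k}\pi_a^me^{-mD(V_m\|Q'(\cdot|a))}\le\phi_m(Q')\le\pi_a^me^{-m\operatorname{hel}(V_m,Q'(\cdot|a))}.$$

For each $\epsilon>0$, the event that $Q_c\ge(1-\epsilon)Q^*$ entrywise has positive $\mu^*$-probability. So the $m$-th root of the left side of (20) has limit inferior at least $\pi_a$. Taking $m$-th roots and letting $m\to\infty$, we find $Q'\in\mathcal U$ with

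$$\operatorname{hel}(Q^*(\cdot|a),Q'(\cdot|a))\le\frac{2\lambda}\tau\log\frac1{\pi_a}\le16\Lambda\log\frac1\Lambda.$$

Also $\operatorname{hel}(Q'(\cdot|a),\pi)\le\xi/\pi_a\le\Lambda$. The triangle inequality proves (19).

**Step 6: A completely positive approximation.** Fix any cell and again drop its index. Let $L$ have off-diagonal entries $-Q^*(a,b)^2$ and zero row sums. Then $0\le L(a,a)\le\pi_a^2$ and $L\preceq2\operatorname{diag}(\pi_a^2)$. By (18), the matrix

$$Q^+=Q^*-\theta L$$

is PSD. Its row sums are $\pi$, and its off-diagonal entries are $Q^*(a,b)+\theta Q^*(a,b)^2$. In particular it is nonnegative.

A nonnegative PSD matrix of order at most four is completely positive [20]. So for $k\le4$ we take $C_c=Q^+$. For $k\ge5$ we take $C_c=\pi\pi^T$ on the cells that are not large, and treat a large cell as follows.

The matrix $F=Q^+-\pi\pi^T$ is PSD by the Cauchy–Schwarz inequality, and $F\mathbf 1=0$. The columns $v_a$ of $F^{1/2}$ are therefore orthogonal to $\mathbf 1$ and sum to zero. Call $a$ *exceptional* if $\|v_a\|^2>\pi_a^2/k^3$. With implied constants depending only on $k$, we claim that

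$$\sum_b|F(a,b)|=O(\iota^{3/2})\quad\text{for every exceptional }a.\tag{21}$$

If $\pi_a<\Lambda^2$, the sum is at most $2\Lambda^2$. Otherwise $Q^*(a|a)>(1+k^{-3})\pi_a$, and the term $b=a$ in (19) gives $\pi_a\le9k^6\iota$. By (19) again, the sum is at most $2\pi_a\sqrt\iota+2\theta\pi_a^2$. This proves (21).

Choose $a_0$ with $\pi_{a_0}\ge1/k$. For $a\ne a_0$, put $v_a'=0$ if $a$ is exceptional and $v_a'=v_a$ otherwise. Put $v_{a_0}'=-\sum_{a\ne a_0}v_a'$, so that $\|v_{a_0}'\|\le k^{-3/2}$. Then $\|v_a'\|\le\pi_a/\sqrt k$ for every $a$, and the vectors $\pi_a\mathbf 1/\sqrt k+v_a'$ are nonnegative. Their Gram matrix

$$C_c(a,b)=\pi_a\pi_b+\langle v_a',v_b'\rangle$$

is completely positive and has row sums $\pi$. The Gram matrix of the $v_a'$ arises from $F$ by merging the exceptional rows and columns into row and column $a_0$. So (21) gives $\|C_c-Q^+\|_{\ell_1}=O(\iota^{3/2})$.

Finally, define $Q(\cdot,\cdot,z)$, $C(\cdot,\cdot,z)$ and $\Delta(\cdot,\cdot,z)$ as the sums of $w_cQ_c^*$, $w_cC_c$ and $w_c|Q_c^+-C_c|$ over the cells labeled $z$, with entrywise absolute values. Then $C\in\mathcal Q(P_{XZ})$. The mass of $\Delta$ is at most $O(\iota^{3/2})+2\xi$, and is zero for $k\le4$. By convexity, the sum of $w_cQ_c^*(a,b)^2$ over these cells is at least $Q(a,b,z)^2/P_Z(z)$. This proves (8). ∎

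### B. Proof of Lemma 2

Consider each class $j=(\{a,b\},z)$ with $a\ne b$ and $Q_j:=Q(a,b,z)>0$. Match coordinates carrying $(a,b,z)$ with coordinates carrying $(b,a,z)$. By symmetry this gives $N_j=nQ_j+o(n)$ couples, and leaves $o(n)$ unmatched coordinates at which the words differ.

By (2), one of the sums $\sum\gamma(x_i,\tilde x_i)$ and $\sum\gamma(\tilde x_i,x_i)$ over the unmatched coordinates is nonnegative. Suppose it is the first, and send $\boldsymbol x$. With probability at least $(tw)^{o(n)}$, these coordinates make a nonnegative contribution to $q(\tilde{\boldsymbol x},\boldsymbol Y)-q(\boldsymbol x,\boldsymbol Y)$.

Each couple of class $j$ contributes an independent copy of a variable $f_j$ with $\mathbb Ee^{sf_j}=e^{-2d_s^t(a,b,z)}$. The largest value of $f_j$ is $\gamma(a,b)+\gamma(b,a)\ge0$. By (3), there are laws $V_j$ on the finite values of $f_j$ with $\sum_jQ_j\mathbb E_{V_j}f_j\ge0$ and weighted divergence $\sup_s\langle d_s^t,Q\rangle$.

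Let $n'=\min_jN_j/Q_j=n+o(n)$. In class $j$, assign $\lfloor n'Q_jV_j(v)\rfloor$ couples to each nonmaximal value $v$, and the remaining couples to the largest value. Because that value is nonnegative, the class contributes at least $n'Q_j\mathbb E_{V_j}f_j$. The total is therefore nonnegative. These empirical laws tend to $V_j$, so the method of types gives the stated probability. ∎

### C. Proof of Theorem 2

Throughout, the metric is ML and inputs range over the support of $P$.

**Lemma 4.** *Every triple with finite $\Omega(A)$ satisfies $D(A)+\Omega(A)\ge E_{sp}(I(A)+\Omega(A),P)$.*

*Proof.* Assume that $D(A)$ is finite. Let $X,\widetilde X$ be conditionally independent given $Z$, each with joint law $P_{XZ}$. By (3), there is a law of $Y$ given $(X,\widetilde X,Z)$ whose divergence from $W_{Y|XZ}$ is at most $\Omega(A)$, and for which

$$\mathbb E\log W(Y|\widetilde X)\ge\mathbb E\log W(Y|X).$$

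Put $V=P_{Y|X}$ and $\widetilde V=P_{Y|\widetilde X}$. Data processing and the chain rule give

$$D(V)\le D(A)+\Omega(A),\qquad I(\widetilde V)\le I(\widetilde X;X,Z)+I(\widetilde X;Y|X,Z)\le I(A)+\Omega(A).$$

For $\rho\ge0$, let $V_\rho=(V+\rho\widetilde V)/(1+\rho)$. The three channels have the same output law. By concavity of entropy,

$$D(V_\rho)+\rho I(V_\rho)\le-\mathbb E\log W(Y|X)-H(Y|X)-\rho H(Y|\widetilde X)+\rho H(Y)=D(V)+\rho I(\widetilde V).$$

Convex duality gives $E_{sp}(R',P)=\sup_{\rho\ge0}\min_{V'}[D(V')+\rho I(V')-\rho R']$. Hence $D(V)\ge E_{sp}(I(\widetilde V),P)$, and the lemma follows. ∎

**Lemma 5.** *If $R>0$ and $E_r(R,P)<E_{sp}(R,P)$, then $\overline E(R,P)<E_{sp}(R,P)$.*

*Proof.* Write $E_{sp}=E_{sp}(R,P)$. Since $\overline E$ is finite, we may assume that $E_{sp}$ is finite. Let $V$ attain it, and let $Q_Y$ be its output law. Let $V_1$ attain $E_r(R,P)$. Then $I(V_1)>R$ and

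$$\rho_1:=\frac{E_{sp}-D(V_1)}{I(V_1)-R}>1.$$

We use triples in which $Z$ is generated from $Y$ alone. For these, the Cauchy–Schwarz inequality applied to (4) gives

$$d_s(a,b,z)\le d_B(a,b,z):=-\log\sum_y\sqrt{W(y|a,z)W(y|b,z)}\tag{22}$$

whenever $W(z|a)W(z|b)>0$. The right side is zero if $Z=z$ determines $Y$.

*Case 1: some $z\in\mathcal Y$ has $Q_Y(z)>0$, and $\mathcal X_0=\{x:W(z|x)=0\}$ is nonempty.*

Let $Z=z$ with probability $t$, and $Z=Y$ otherwise. Take $P_{Z|X}=(1-t)V+t\delta_z$, and put $u=P(\mathcal X_0)\,t\log(1/t)$. Data processing gives $D(A)\le E_{sp}$. Compared with $V$, the output entropy changes by $O(t)$ and the conditional entropy increases by at least $u-O(t)$. So $I(A)\le R-u'$ for some $u'=u-O(t)$.

The law $W(\cdot|x,z)$ equals $W(\cdot|x)$ for $x\in\mathcal X_0$. For other $x$, it is at least $tW(\cdot|x)$ and has mass $1-O(t)$ at $z$. Since every two inputs have a common output, $d_B(a,b,z)$ is $O(1)$ if both symbols are in $\mathcal X_0$, and at most $\frac12\log(1/t)+O(1)$ if exactly one is. It is $O(t)$ if neither is. As $P_{XZ}(\mathcal X_0\times\{z\})=tP(\mathcal X_0)$, we get $\Omega(A)\le u+O(t)$.

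Mix $A$ with the triple given by $Z=Y$ and $V_1$, giving the latter weight $\zeta=u'/(u'+I(V_1)-R)$. The mixture has $I\le R$. By (7), its value of $D+\Omega$ is at most

$$E_{sp}+(1-\zeta)\big[u-\rho_1u'+O(t)\big].$$

This is below $E_{sp}$ for small $t$.

*Case 2: $W(z|x)>0$ for all $x$ whenever $Q_Y(z)>0$.*

Now $E_{sp}(\cdot,P)$ is finite on $[0,\infty)$, so it has a supporting line at $R$. Its slope $-\rho$ satisfies $\rho\ge\rho_1>1$. Consequently $V$ minimizes $D+\rho I$, and $I(V)=R$. The channel $V$ then also minimizes $D(V')+\rho D(V'\|Q_Y|P)$ over $V'$. Therefore

$$V(y|x)\propto W(y|x)^\kappa Q_Y(y)^{1-\kappa},\qquad \kappa=\frac1{1+\rho}<\frac12.\tag{23}$$

Since $I(V)>0$, there are $y,z$ in the support of $Q_Y$ such that $L(x)=W(y|x)/W(z|x)$ is not constant. Let $\mathbb E_z$ denote expectation under $P(x)V(z|x)/Q_Y(z)$. Averaging $V(y|x)/V(z|x)$ under this law and using (23) gives

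$$\frac{Q_Y(y)}{Q_Y(z)}=(\mathbb E_zL^\kappa)^{1/\kappa}<\big(\mathbb E_z\sqrt L\big)^2.\tag{24}$$

Let $Z=Y$, except that $y$ is changed to $z$ with probability $t$. Take $P_{Z|X}=V$. Then $I(A)=R$ and

$$D(A)=E_{sp}+tQ_Y(y)-tQ_Y(z)\mathbb E_zL+O(t^2).$$

Given $X=x$ and $Z=z$, the output $Y$ equals $y$ with probability $tL(x)/(1+tL(x))$, and otherwise equals $z$. Hence

$$d_B(a,b,z)=\frac t2\big(\sqrt{L(a)}-\sqrt{L(b)}\big)^2+O(t^2).$$

For conditionally i.i.d. $X,\widetilde X$ and any $f$, we have $\frac12\mathbb E(f(X)-f(\widetilde X))^2\le\operatorname{Var}f(X)$. So (22) gives $\Omega(A)\le tQ_Y(z)\operatorname{Var}_z\sqrt L+O(t^2)$. Adding the two estimates,

$$D(A)+\Omega(A)\le E_{sp}+t\Big[Q_Y(y)-Q_Y(z)\big(\mathbb E_z\sqrt L\big)^2\Big]+O(t^2).$$

By (24), this is below $E_{sp}$ for small $t$. ∎

*Proof of part (a).* Achievability, Theorem 1 and Proposition 1 give $E_r\le\widehat E\le\overline E\le E_{sp}$ at $(R,P)$. Suppose that $E_r<E_{sp}$. Then $\overline E<E_{sp}$ by Lemma 5. If $\Omega\to0$ along a minimizing sequence of (5), Lemma 4 and lower semicontinuity would give $\overline E\ge E_{sp}$. Hence Proposition 1 applies, and $\widehat E<\overline E$.

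*Proof of part (b).* Choose $P$ with $E(R)\le\widehat E(R,P)$. By part (a), either $\widehat E(R,P)<\overline E(R,P)$ or $\widehat E(R,P)=E_r(R,P)\le E_r(R)$. Both cases give the claim when $\sup_P\overline E(R,P)>E_r(R)$.

It remains to verify this last inequality for $0<R<R_{cr}$. Let $P^*$ maximize $E_r(0,P)$. For $R'\le R_{cr}$,

$$E_r(0)-R'\le E_r(R',P^*)\le E_r(R')=E_r(0)-R'.$$

At $P^*$, the strictly convex function $D+I$ has a unique minimizer $V^*$, with value $E_r(0)$. Equality at $R'=R_{cr}$ forces $I(V^*)\ge R_{cr}$. If $E_{sp}(R,P^*)=E_r(R,P^*)$, then a channel with $I\le R$ would also minimize $D+I$, which is impossible. Part (a) now gives $\overline E(R,P^*)>E_r(R,P^*)=E_r(R)$. ∎

### D. Proof of Theorem 3

By Proposition 1, it suffices to exclude a minimizing sequence of (5) along which $\Omega\to0$. For each triple of such a sequence, put $P_{YZ|X}=P_{Z|X}\times W_{Y|XZ}$. Then $D(P_{Y|X}\|W|P)\le D(A)$. Define

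$$m(a,b,z)=\mathbb E[q(b,Y)-q(a,Y)|a,z]+\mathbb E[q(a,Y)-q(b,Y)|b,z],$$

$$\Gamma=\sum_{a,b,z}P(z)P(a|z)P(b|z)\,|-m(a,b,z)|_+.$$

Let $Q$ have off-diagonal entries $\frac12P(z)P(a|z)P(b|z)\mathbf 1\{m(a,b,z)<0\}$, and choose its diagonal so that its row sums are $P_{XZ}$. Each block is symmetric, nonnegative and diagonally dominant. It is thus a nonnegative combination of matrices $(e_a+e_b)(e_a+e_b)^T$, so $Q\in\mathcal Q(P_{XZ})$.

As $q$ is finite, Hoeffding's lemma gives $d_s\ge-sm/2-Ks^2$, with $K$ depending only on $q$. Hence $\Omega\ge s\Gamma/4-Ks^2$ for all $s>0$. So $\Gamma\to0$ along the sequence.

The quantities $P_{XY}$, $H(X|Z)$ and $\Gamma$ are averages over $z$ of continuous functions of $P_{XY|Z=z}$. By Carathéodory's theorem they can be preserved with $|\mathcal Z|\le k|\mathcal Y|+2$. A convergent subsequence then yields a law with

$$I(X;Z)\le R,\qquad\Gamma=0,\qquad D(P_{Y|X}\|W|P)\le\overline E^q(R,P).$$

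For this law, every $Q\in\mathcal Q(P_{XZ})$ satisfies $\mathbb E[q(\widetilde X,Y)-q(X,Y)]=\frac12\langle m,Q\rangle\ge0$. The law is therefore feasible for $E^q_{sp}(R,P)$. This gives $E_{sp}^q(R,P)\le\overline E^q(R,P)$, contrary to the hypothesis. ∎
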